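# Every Rational Polytope Is a Face of Gomory's Subadditive Polytope for a Cyclic Group of Linear Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a finite Abelian group $G$ and an element $g_0\ne0$, the nontrivial facets of Gomory's master polyhedron are the vertices of a polytope $\Pi(G,g_0)$ of subadditive functions. We first show that every nonempty polytope given by an integer system of inequalities of $L$ bits is affinely isomorphic to a face of $\Pi(G,g_0)$. This holds for every cyclic $G$ of order at least $CL$ and every $g_0\neq0$, where $C$ is an absolute constant. We next show that the order is optimal apart from the constant. For large $L$, some polytope of $L$ bits is not even combinatorially equivalent to a face of $\Pi(G,g_0)$ for any Abelian group of order at most $L/50$. Consequences are drawn for the degeneracy of the master polyhedra and for the choice of a cutting plane.

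## INTRODUCTION

Let $G$ be a finite Abelian group of order $D$, and let $g_0\neq 0$. The master polyhedron $P(G,g_0)$ of Gomory [6] is the convex hull of the nonnegative integer solutions of

$$\sum_{g\ne0}t(g)\,g=g_0. \tag{1}$$

Its facets supply the facets of all corner polyhedra with this group and right-hand side. By Theorem 18 of [6], the nontrivial ones are the vertices of an explicit polytope $\Pi(G,g_0)$, each of whose constraints has at most three terms.

This description is very regular, and Gomory used it to tabulate the facets for small groups. He derived some facets by formula, suggested that many more could be obtained in that way, and asked how degenerate the polyhedra become [6, Sections 3C and 3G]. It is natural to ask how far Theorem 18 can be refined into a structure theory, at least for cyclic groups.

We show that such a theory would have to include all rational polytopes, with no more than a constant factor lost in size. Every polytope described by $L$ bits is a face of $\Pi(\mathbb Z_D,g_0)$ as soon as $D\ge CL$. Its coordinates appear, after a common change of scale and origin, as coefficients of cutting planes. A counting argument shows that no choice of Abelian groups can improve this by more than a constant factor.

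The difficulty lies in the linear bound. Linear systems are easily encoded by three-term equations. Here, however, the available equations are fixed by the addition table, and in a densely used part of the group most of them are unwanted. We keep the unwanted ones slack by adding convex weights, and we connect the others through a switching network made of translations.

The paper has three parts. Section 1A states the main theorem, and Section 1B finds certain covering polytopes among the faces of $\Pi$. Section 2A realizes networks as faces of these covering polytopes. Section 2B makes the networks carry out arithmetic, and Section 2C completes the proof. Section 3A gives the matching lower bound, and Section 3B returns to the master polyhedra.

Gomory and Johnson [7] showed that cyclic master polyhedra have exponentially many facets, and further families appear in [1]. Köppe and Zhou [10] studied the slopes and denominators of facets by computation. Basu, Conforti, Di Summa, and Paat [2] constructed extreme functions with arbitrarily many slopes. These results concern the number of facets or the complexity of a single one. We know of no published result that realizes an arbitrary rational polytope as a face of $\Pi(G,g_0)$, for finite groups of any order.

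The closest universality theorems are those of De Loera and Onn [5] for transportation polytopes and of Průša and Werner [12] for relaxations of combinatorial problems. There the margins or the instance are chosen to suit the given system. Here one polytope serves all systems of size at most $D/C$.

Several of our tools are borrowed. Quadratic weights that isolate a diagonal of three-term relations come from the theory of fast matrix multiplication; see [4, Section 3]. The switching network is due to Beneš [3], and the use of tables in Section 2C to Lupanov [11]. The counting of faces in Section 3A adapts an argument of Graham, Yao, and Yao [9] for the triangle inequalities.

## 1. THE SUBADDITIVE POLYTOPE

### A. Definitions and Main Theorem

A face may have any dimension. What [6] calls a face we call a facet. Throughout, $g_0\ne0$.

Let $\Pi(G,g_0)$ be the set of functions $\pi:G\to\mathbb R$ with $\pi(0)=0$ and

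$$\pi(g)+\pi(g_0-g)=1\qquad(g\in G), \tag{2}$$

$$\pi(a)+\pi(b)+\pi(c)\ge1\qquad(a+b+c=g_0). \tag{3}$$

The elements of a triple need not be distinct. In view of (2), inequality (3) says that $\pi(a)+\pi(b)\ge\pi(a+b)$. This implies $\pi\ge0$, because $G$ is finite. Thus we have the system of Theorem 18 of [6], with $\pi_0=1$.

The *size* of an integer $c$ is $\langle c\rangle=1+\lceil\log_2(|c|+1)\rceil$. A polytope has *size at most $L$* if it can be written as $\{x:Ax\le b\}$ with integer $A$ and $b$ whose entries have total size at most $L$.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $Q\subset\mathbb R^d$, $d\geq1$, be a nonempty polytope of size at most $L$. Let $G$ be a finite Abelian group containing an element of order at least $CL$, and let $g_0\ne0$. Then there are a face $F$ of $\Pi(G,g_0)$, elements $g_1,\dots,g_d$, and rational numbers $\alpha_0$ and $\delta_0>0$ such that*

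$$\pi\mapsto\delta_0^{-1}\bigl(\pi(g_1)-\alpha_0,\dots,\pi(g_d)-\alpha_0\bigr) \tag{4}$$

*maps $F$ bijectively onto $Q$.*

We begin the proof with two reductions.

First, we may assume that $G$ is cyclic. Write $G=\bigoplus_{i=1}^k\mathbb Z_{e_i}$ with every $e_i$ dividing $e_k$, so that $e_k\ge CL$. Let $\psi_i:G\to\mathbb Z_{e_k}$ be the $i$th coordinate multiplied by $e_k/e_i$. The maps $\psi_k$ and $\psi_k+\psi_i$, $i<k$, are onto, and one of them, say $\psi$, does not vanish at $g_0$. The functions in $\Pi(G,g_0)$ that vanish on $\ker\psi$ form a face. By subadditivity they are constant on cosets. The face therefore consists of the functions $\pi'\circ\psi$ with $\pi'\in\Pi(\mathbb Z_{e_k},\psi g_0)$, as in Section 3D of [6].

Second, for $G=\mathbb Z_D$ we may assume that $g_0$ is an integer $M$ with

$$D/6\le M\le D/2. \tag{5}$$

Indeed, if $g_0$ has order $r$, an automorphism sends it to $kD/r$ for any $k$ prime to $r$. Take $k=1$ if $r=2$, $k=(r-1)/2$ if $r$ is odd, $k=r/2-1$ if $4\mid r$, and $k=r/2-2$ otherwise.

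Until the end of Section 2 we assume that $G=\mathbb Z_D$, that (5) holds, and that $D$ exceeds a suitable absolute constant.

### B. Covering Polytopes as Faces

Let $W$ be the set of integers within $M/100$ of $M/3$. For $S\subset W$ put

$$\mathscr C(S)=\{y\in[0,1]^S:\ y(a)+y(b)+y(c)\ge1\text{ for all }a,b,c\in S\text{ with }a+b+c=M\}.$$

**LEMMA 1.** *For every $S\subset W$, the map $y(g)=4\pi(g)-1$, $g\in S$, takes some face of $\Pi(\mathbb Z_D,M)$ bijectively onto $\mathscr C(S)$.*

*Proof.* Put $M'=D-M$, and represent the group by the integers in $(-M',M]$. Write $\bar g=g_0-g$. This operation reflects each of the intervals $(0,M)$ and $(-M',0)$ in its midpoint. Let

$$u=\lfloor0.3M\rfloor,\qquad u'=\lfloor0.3M'\rfloor,\qquad E=\{-u',\dots,u\}\setminus\{0,2\}.$$

The sets $E,\bar E,W,\bar W$ are disjoint. Define $\pi^*$ to be $0$ at $0$, $1$ at $M$, $\frac14$ on $E$, $\frac34$ on $\bar E$, and $\frac12$ elsewhere. For $y\in\mathbb R^S$, let $\pi_y$ agree with $\pi^*$ except that

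$$\pi_y(g)=\frac{1+y(g)}4,\qquad\pi_y(\bar g)=1-\pi_y(g)\qquad(g\in S).$$

We first show that $\pi_y\in\Pi$ if and only if $y\in\mathscr C(S)$.

Let $y\in\mathscr C(S)$. Equation (2) holds, and it gives (3) for triples containing $0$. All nonzero elements have value at least $\frac14$, and those outside $E\cup S$ have value at least $\frac12$. So only triples from $E\cup S$ need checking. The integer sum of such a triple lies in $[-0.9M',1.03M]$, so it is congruent to $M$ only if it equals $M$. If one term lies in $E$, the sum is less than $0.99M$. Hence all three terms lie in $S$, and (3) is a defining inequality of $\mathscr C(S)$.

Conversely, let $\pi_y\in\Pi$. The triple inequalities for $y$ follow from (3). Each $g\in S$ is a sum of two elements of $E$, so $\pi_y(g)\le\frac12$. Also $\lfloor M/2\rfloor-g\in E$, so $\pi_y(g)+\frac14\ge\frac12$. Thus $0\le y\le1$.

It remains to show that these functions form a face. Let $F_S$ be the face on which

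$$\pi(a)+\pi(b)=\pi(a+b)\quad\text{whenever }a,b\in E,\ \ a+b\notin S,\ \ \pi^*(a+b)=\tfrac12. \tag{6}$$

Since $E+E$ misses $\bar W$, every $\pi_y$ satisfies (6). Now let $\pi\in F_S$ and $\phi=\pi-\pi^*$. Then $\phi$ satisfies the equations (6), and $\phi(\bar g)=-\phi(g)$.

For $3\le a\le u-2$, pair both $a$ and $a+1$ with $u+1-a$. This gives
$$\phi(a+1)-\phi(a)=\phi(u+2)-\phi(u+1).$$
Hence $\phi(a)=\alpha+\beta a$ for $3\le a\le u-1$, with some constants $\alpha,\beta$. Comparing the pairs $(u,3)$ and $(u-1,4)$ extends the formula to $a=u$. Comparing $(1,u)$ and $(3,u-2)$ extends it to $a=1$.

Each of $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ is a sum of two positive elements of $E$. Their values under $\phi$ add to zero, so
$$4\alpha+\beta M=0.$$
On the negative side no element has been removed from $E$, and the same argument gives
$$\phi(-a)=\alpha'+\beta'a\quad(1\le a\le u'),\qquad4\alpha'+\beta'M'=0.$$

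Finally apply (6) to $2=1+1=3+(-1)=4+(-2)$. The last two representations give $\beta'=-\beta$, and the first then gives $\alpha'=\alpha$. Therefore $\beta(M+M')=0$, and all four constants vanish.

So $\phi$ vanishes on $E$, at $0$ and $2$, and at the complements of these elements. For any other $g\notin S\cup\bar S$, either $g$ or $\bar g$ lies in $(u,M/2]\cup[-M'/2,-u')$ and is a sum of the kind occurring in (6). Thus $\phi$ vanishes outside $S\cup\bar S$, and $\pi=\pi_y$ for some $y$. ∎

## 2. THE CONSTRUCTION

### A. Networks

A *network* of depth $R\ge1$ and width $B$ consists of the following.

(i) A set of *nodes* $(\ell,p)$, with integer level $0\le\ell\le R$ and integer position $0\le p<B$. The only node of level $0$ is $(0,0)$.

(ii) For each level $\ell\ge1$, a list of at most five *moves*. A move is a pair of integers $(h,c)$ with $|h|<B$.

(iii) A set of *wires*. A wire is a node $(\ell,p)$ together with a move $(h,c)$ of level $\ell$ such that $(\ell-1,p+h)$ is a node.

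(iv) A set of *gates* with distinct centers. A gate consists of a center node $(\ell,p)$ and two end nodes $(\ell,p\pm\rho)$, $\rho>0$. It is marked either exact or one-sided.

A *state* is a real function $w$ on the nodes such that $w(0,0)=0$ and

$$w(\ell-1,p+h)=w(\ell,p)+c\quad\text{for each wire},$$

$$w(\ell,p-\rho)+w(\ell,p+\rho)\ge2w(\ell,p)\quad\text{for each gate},$$

with equality at the exact gates.

For a positive integer $K$, we call the network *$K$-admissible* if all moves have $|c|\le K$, all states have $|w|\le K$, and all states satisfy

$$w(\ell,p')+w(\ell,p'')\ge2w(\ell,p) \tag{7}$$

whenever $(\ell,p)$ is the center of a gate and $(\ell,p'),(\ell,p'')$ are nodes with $p'+p''=2p$.

**LEMMA 2.** *Given a $K$-admissible network, let $j$ be the least integer with $2^j\ge10KR^2$, and put*
$$\varepsilon=2^{-j},\qquad Z=\max\{220RB,\ 3(70Rj)^2\}.$$
*If $M\ge23000Z$, then for some $S\subset W$ there is an affine bijection from the set of states onto a face of $\mathscr C(S)$. For each node, one coordinate of this map is $\varepsilon(4K\ell^2+w(\ell,p))$.*

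*Proof.* We create one element for each node, wire, and gate. For each move we create two elements, called its *hubs*. The table assigns to each element a label $(\tau,\lambda,\mu)$ and a value $y$. In it $(h,c)$ denotes the $e$th move of level $\ell$, $1\le e\le5$.

| Element | $\tau$ | $\lambda$ | $\mu$ | $y$ |
|---|---|---|---|---|
| node $(\ell,p)$ | $1$ | $2\ell$ | $p$ | $\varepsilon(K\lambda^2+w(\ell,p))$ |
| wire from $(\ell,p)$ using move $e$ | $10$ | $2\ell-1$ | $3eB-p$ | $\varepsilon(K\lambda^2-w(\ell,p))$ |
| upper hub | $-11$ | $1-4\ell$ | $-3eB$ | $1-\varepsilon K(\lambda^2+1)/2$ |
| lower hub | $-11$ | $3-4\ell$ | $-3eB-h$ | $1-\varepsilon K(\lambda^2+1)/2-\varepsilon c$ |
| gate with center $(\ell,p)$ | $-2$ | $-4\ell$ | $-2p$ | $1-2\varepsilon(4K\ell^2+w(\ell,p))$ |

The labels are distinct, with $|\lambda|\le4R$ and $|\mu|\le16B$. For every state, all the values lie in $[0,1]$.

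*Placing the elements.* Write $M=3M_0+r$ with $0\le r\le2$. Place each element at the integer
$$M_0+20Z\tau+50B\lambda+\mu,$$
adding $r$ if $\tau<0$. These integers are distinct, and each is within $Z$ of $M_0+20Z\tau$.

By *zone $\tau$* we mean the integers within $6Z$ of $M_0+20Z\tau$. Besides the four zones already used, we shall use zones $0$ and $11$. All six lie in $W$. If three integers from these zones sum to $M$, their zone numbers sum to zero. The only possibilities are

$$(1,10,-11),\qquad(1,1,-2),\qquad(0,11,-11),\qquad(0,0,0). \tag{8}$$

In the first two cases, the three elements sum to $M$ exactly when their $\lambda$'s and their $\mu$'s both sum to zero. This is because the $\mu$'s sum to less than $50B$ in absolute value.

*Triples of type $(1,10,-11)$.* Let the node and the wire have second labels $\lambda$ and $\lambda'$. Let $w$ be the value of the state at the node, and $w'$ its value at the source of the wire. The three values of $y$ add to

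$$1+\varepsilon\Bigl(K\,\frac{(\lambda-\lambda')^2-1}2+w-w'-c\Bigr), \tag{9}$$

where $c$ is read as $0$ for an upper hub. The difference $\lambda-\lambda'$ is odd. If its absolute value is at least $3$, then (9) is at least $1+\varepsilon(4K-3K)>1$.

If $\lambda-\lambda'=\pm1$, the hub belongs to the level of the wire. The equation for the $\mu$'s then forces the hub and the wire to have the same $e$, since $|p'-p-h|<2B$ for any positions $p,p'$. Thus there are just two such triples for each wire. One contains its source and its upper hub, and the other its target and its lower hub. For a state, both have sum $1$. We call them the *wire triples*.

*Triples of type $(1,1,-2)$.* If the two nodes are on different levels, their second labels differ by at least $4$. The values then add to at least $1+\varepsilon(8K-4K)>1$. Otherwise both nodes are on the level of the gate, and the inequality for the triple is (7).

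*Fixing the hubs.* The hub values are constants in $2^{-j}\mathbb Z$. We force them by attaching a chain to each hub.

Suppose the current element $a$ of a chain, initially the hub, is to have value $v\notin\{0,1\}$. Choose an integer $a'$ with $|a'-M_0|\le Z$. Adjoin
$$a'\ \text{ with value }1-v,\qquad o=M-a-a'\ \text{ with value }0.$$
If $v<\frac12$, continue from $a'$. If $v\ge\frac12$, adjoin also
$$a''=M-2a'\ \text{ with value }2v-1,$$
and continue from $a''$. The *chain triples* $(a,a',o)$ and $(a',a',a'')$ have value sum $1$. The denominator is halved at least every second step, so the value $0$ or $1$ is reached within $2j$ steps.

All new elements lie in zones $0$ and $11$. Together with the hubs they number at most $k=70Rj$. By (8), they form no triple of sum $M$ with a node, wire, or gate.

We can also avoid all unintended triples in zones $0$ and $\pm11$. As functions of $a'$, the elements $a',o,a''$ have slopes $1,-1,-2$. A triple containing one of them has constant sum only if it is $(a',a',a'')$, or $(a',o,x)$ with $x$ an earlier element. The latter has sum $M$ only for $x=a$. Every other triple, and every possible coincidence of two elements, excludes at most one choice of $a'$. At most $3k^2+3k\le2Z$ of the $2Z+1$ choices are excluded, so a choice remains.

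*The face.* Let $S$ consist of all the elements constructed. In $\mathscr C(S)$, require equality in:

- all wire triples and chain triples;
- the triple (center, center, gate) for every gate;
- the triple (end, end, gate) for every exact gate;
- the bound $y\geq0$ at the node $(0,0)$ and at each element $o$;
- the appropriate bound, $0$ or $1$, at the last element of each chain.

We have checked that every state gives a point of this face.

Conversely, take any point of the face. Working backward along the chains shows that the chain elements and hubs have their intended values. Define $w$ by the first row of the table. The upper wire triples and the triples (center, center, gate) force the remaining entries of the table. The lower wire triples give the wire equations, and the triples (end, end, gate) give the gate conditions. So the point comes from exactly one state. ∎

### B. Averaging Systems

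Let $n=2^q$, $q\ge1$. An *averaging system of order $n$* has at least one variable and at most $n$ constraints, each of the form

$$\zeta=(1-\theta)\xi+\theta\eta\qquad\text{or}\qquad\zeta\le(1-\theta)\xi+\theta\eta. \tag{10}$$

Here $\theta\in\{0,1/n,\dots,(n-1)/n\}$, and each of $\xi,\eta,\zeta$ is a variable or one of the constants $0,1$. We require that the system have a solution and that all coordinates of all solutions lie in $[-1,1]$. Every variable must then occur in a constraint. Some constant must occur as well, since otherwise one could add the same number to all the variables.

**LEMMA 3.** *The solutions of an averaging system of order $n=2^q$ are in affine bijection with the states of a $4n^2$-admissible network of width $16n$ and depth $5q+11$. Each variable equals the value of the state at some node of level $2$.*

*Proof.* Number the constraints $i=0,1,\dots$. We build the network from the top down, in four parts.

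*Arithmetic.* Constraint $i$ uses the positions
$$i,\quad2n+i,\quad4n+i,\quad6n+i,\quad8n+i,$$
called left, center, right, first input, and second input. The top level contains only the two inputs. Each of the next $q$ levels contains all five nodes, with a gate on the first three. The wires entering these levels have $c=0$ and are as follows.

- Each input is wired from the same input above.
- On the first level the right node is wired from the first input. On later levels it is wired from the center above.
- On the $k$th level the left node is wired from the second input if the coefficient of $2^{k-1}$ in the binary expansion of $n\theta$ is $1$. Otherwise it is wired from the first input.

The five shifts $h=0,\pm2n,-6n,-8n$ suffice. All gates are exact, except that the last gate of an inequality is one-sided.

The left node of the $k$th level enters the last center with weight $2^{k-1-q}$, and the first right node enters with weight $2^{-q}$. Hence, on the last of these levels, the two inputs and the center satisfy (10). We call these three nodes *ports*, and say that they stand for $\xi,\eta,\zeta$.

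*Removal of weights.* The next $2q+2$ levels have the moves $(0,0)$ and $(0,-2^k)$, for $k=0,\dots,2q+1$ in turn. Carry each port of constraint $i$ straight down, subtracting $4i^2$ in all. If the port stands for the constant $1$, subtract $4i^2+1$ instead, and from then on regard it as standing for $0$.

*Sorting.* We use the theorem of Beneš [3] in the following form. Every permutation of $\{0,\dots,2^k-1\}$ is a composition of $2k-1$ permutations, of which the $s$th alters only the binary digit of weight $2^{|k-s|}$. Take $k=q+4$. Then $2q+7$ levels, each with three moves having $c=0$, carry the ports along disjoint paths to any prescribed distinct positions. Arrange that ports standing for the same symbol arrive at consecutive positions, and that those standing for $0$ begin at position $0$. We are now at level $2$.

*Identification.* Wire each node $(2,p)$ to a node $(1,p)$. Wire $(2,p+1)$ to $(1,p)$ as well whenever the ports at $p$ and $p+1$ stand for the same symbol. Finally, wire $(1,0)$ to $(0,0)$.

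In a state, all ports standing for one variable have a common value at level $2$, and those standing for $0$ have value $0$. At the end of the arithmetic part, a port of constraint $i$ therefore has value $4i^2$ plus the value of its original symbol. The terms $4i^2$ cancel in (10), so we obtain a solution of the system. Conversely, a solution determines exactly one state, and does so affinely.

In the arithmetic part, every node of constraint $i$ has value within $1$ of $4i^2$. It follows that $|w|\le4n^2$ throughout the network.

To check (7), suppose two occupied positions add to $2(2n+i)$. They are then either two centers, or a left and a right node, of constraints $i',i''$ with $i'+i''=2i$. If $i'=i$, then (7) is trivial or is the gate condition. Otherwise its left side exceeds its right side by at least $8(i'-i)^2-4>0$. ∎

### C. Encoding a Polytope

An averaging system of order $n$ will require a group of order about $n\log n$. Each constraint must therefore carry about $\log L$ bits of the description of $Q$.

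**LEMMA 4.** *Let $Q\subset\mathbb R^d$ be a nonempty polytope of size at most $L$, with $L$ sufficiently large. There are an averaging system of order $n=O(L/\log L)$ and a rational $\delta>0$ such that projection onto $d$ of the variables maps the solution set bijectively onto $\delta Q$.*

*Proof.* Let $s=\lceil(\log_2L)/16\rceil$. At most $2^k$ integers have size $k$, and $k$ has $2^{k-1}$ compositions. It follows that at most $4^k$ nonempty strings of integers have total size at most $k$.

Delete repeated rows from $Ax\le b$. The number of remaining rows is $m\le4^s+L/s$. Since $Q$ is nonempty and bounded, $m\ge d+1$, and so $(d+1)^2\le L$. By Cramer's rule, $Q\subset[-2^L,2^L]^d$.

We first compute the linear forms
$$f_i=b_ix_0-\sum_{k=1}^d a_{ik}x_k$$
from $x_0,\dots,x_d$ in $N=O(L/s)$ *steps*. A step adds two known forms, or multiplies one by an integer of absolute value at most $2^s$.

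By Horner's rule in base $2^s$, a term $cx_k$ takes $O(\lceil\langle c\rangle/s\rceil)$ steps. Call an entry *long* if its size exceeds $s$. The terms with long entries take $O(L/s)$ steps altogether.

In each row, cut every maximal run of the other entries into pieces, closing a piece as soon as its size reaches $s$. Each piece has size less than $2s$, and there are at most $2L/s+m$ pieces. A piece is determined by its starting column and its string of entries. Hence there are at most $(d+1)4^{2s}=O(L^{3/4})$ different pieces. Compute the form of each of these once, in $O(s)$ steps. Adding up the pieces and long terms of all the rows takes $O(L/s)$ further steps. This gives the claimed bound on $N$.

If $n>2^s$, the operations can be expressed by constraints (10) as follows. Each use of the first or third line has its own new variable $\nu$.

$$\begin{aligned}
\sigma=\xi+\eta:&\qquad\nu=\tfrac12\xi+\tfrac12\eta,\quad\nu=\tfrac12\cdot0+\tfrac12\sigma;\\
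\sigma=-\xi:&\qquad0=\tfrac12\xi+\tfrac12\sigma;\\
\sigma=k\xi,\ \ 0\le k\le2^s:&\qquad\nu=(1-\tfrac kn)\cdot0+\tfrac kn\xi,\quad\nu=(1-\tfrac1n)\cdot0+\tfrac1n\sigma.
\end{aligned}$$

Each step thus takes at most three constraints. Add the $m$ inequalities $0\le f_i$. With $\kappa=N+\lceil L/s\rceil$, use $\kappa$ further constraints to divide the constant $1$ repeatedly by $n$ and so force $x_0=\delta=n^{-\kappa}$. Take for $n$ the least power of $2$ exceeding both $2^s$ and $3N+m+\kappa$.

The system says that $(x_1,\dots,x_d)\in\delta Q$, and it determines all other variables affinely from these. A step increases the largest absolute value by a factor of at most $2^s$. So the values used in computing the $f_i$ are at most $\delta2^{L+sN}\le1$ in absolute value. The successive powers of $1/n$ also lie in $[-1,1]$. We therefore have an averaging system. ∎

*Proof of Theorem 1.* By increasing $C$, we may assume that $L$ is large. Lemmas 4 and 3 give a network with $B=16n$, $R=O(\log n)$, and $K=4n^2$. In Lemma 2 we then have
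$$Z=O(n\log n+\log^4n)=O(L).$$
By (5), the condition $M\ge23000Z$ holds whenever $D\ge CL$, for a suitable absolute $C$. Lemmas 2 and 1 now give a face of a face of $\Pi(\mathbb Z_D,M)$ that is in affine bijection with $Q$.

Let $g_k$ be the element placed for a node of level $2$ carrying the $k$th coordinate. The function corresponding to $x\in Q$ has
$$\pi(g_k)=\tfrac14\bigl(1+\varepsilon(16K+\delta x_k)\bigr).$$
This gives (4). ∎

*Remark 1.* For cyclic $G$, every function in the face constructed has all its values, other than those at $0$ and $g_0$, in $[\frac14,\frac34]$. None of the resulting facets is obtained from a proper quotient by Theorem 19 of [6].

*Remark 2.* Theorem 1 also holds for the sparse encoding, in which zeros are free and each nonzero entry $c$ costs $\langle c\rangle+\log_2(m(d+1))$. The number $z$ of nonzero entries then satisfies $z\log_2z\le L$. In Lemma 4 one deletes the zero rows and computes every term separately, in $O(z+L/s)=O(L/\log L)$ steps. The rest of the proof is unchanged.

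## 3. LIMITS AND CONSEQUENCES

### A. The Order of the Group

**LEMMA 5.** *If $G$ has order $D$, then $\Pi(G,g_0)$ has at most $16^D$ nonempty faces.*

*Proof.* A nonempty face is obtained by requiring equality in at most $D$ of the inequalities (3). Add their left sides. The face is exactly the set on which this sum is minimized over $\Pi$, so the sum determines the face. The sum has $D$ nonnegative integer coefficients, whose total is at most $3D$. There are at most $\binom{4D}D\le16^D$ such linear forms. ∎

**THEOREM 2.** *For every sufficiently large $L$ there is a polytope of size at most $L$ that is not combinatorially equivalent to any face of $\Pi(G,g_0)$, for any Abelian group $G$ of order at most $L/50$ and any $g_0\ne0$.*

*Proof.* Let $d$ be the largest even integer with $12d^2\le L$. Consider the $d\times d$ matrices $H$ with entries $1$ and $2$ whose rows are distinct and contain $d/2$ twos each. Fix the first two rows so that every column contains a two. There remain at least $\bigl(\binom d{d/2}-d\bigr)^{d-2}$ matrices. Each polytope
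$$Q_H=\{x\in\mathbb R^d:x\ge0,\ Hx\le(2,\dots,2)^T\}$$
has size at most $6d(d+1)\le L$.

All $2d$ inequalities define distinct facets. This is clear for $x\ge0$. For row $i$, take the point equal to $2/d$ where that row has a two, and equal to $0$ elsewhere. It satisfies row $i$ with equality and the other rows strictly. The same is true of all nearby positive points on the hyperplane of row $i$.

The $k$th unit vector is the only vertex that lies on every coordinate facet except the $k$th. It lies on the facet of row $i$ exactly when $H_{ik}=2$. So $H$ is determined by the face lattice together with a numbering of the facets. The number of combinatorial types among the $Q_H$ is therefore at least
$$\frac{\bigl(\binom d{d/2}-d\bigr)^{d-2}}{(2d)!}=2^{d^2-O(d\log d)}=2^{L/12-o(L)}.$$

There are at most $k$ Abelian groups of order $k$, and hence at most $L^3$ pairs $(G,g_0)$ to consider. By Lemma 5, their polytopes have at most $L^3\,2^{2L/25}$ nonempty faces in all. Since $2/25<1/12$, some type is missed. ∎

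### B. Degeneracy and the Choice of a Cutting Plane

We now state what Theorem 1 means for the master polyhedron itself.

**THEOREM 3.** *Let $Q$, $G$, $g_0$, and $F$ be as in Theorem 1.*

*(i) There is a point $t^*\in P(G,g_0)$ such that the linear functions minimized over $P(G,g_0)$ at $t^*$ are exactly the nonnegative multiples of the points of $F$. In particular, the faces of $P(G,g_0)$ containing $t^*$, ordered by reverse inclusion, form the face lattice of $Q$.*

*(ii) For every $\gamma\in\mathbb R^d$ there is a positive vector $t$ such that the minimizers of $\pi\cdot t$ over $\Pi(G,g_0)$ lie in $F$ and correspond under (4) to the minimizers of $\gamma\cdot x$ over $Q$.*

*Proof.* Each triple in (3) gives a solution of (1) when its zeros are dropped. Let $t^*$ be the average of the solutions given by the triples that are tight throughout $F$. These include all triples $(0,g,g_0-g)$, so $t^*$ is positive. On $\Pi$ we have $\pi\cdot t^*\ge1$, with equality exactly on $F$.

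By subadditivity, every $\pi\in\Pi$ satisfies $\pi\cdot t\ge1$ on $P(G,g_0)$. Hence the points of $F$ are minimized at $t^*$.

Conversely, let $c\ne0$ be minimized at $t^*$. The polyhedron is unbounded in every positive coordinate direction, so $c\ge0$. We may therefore scale $c$ so that $c\cdot t^*=1$. Put $c(0)=0$. Then $c$ satisfies (3), with equality for every triple entering the average. In particular it satisfies (2), and it lies in $F$. This identifies the normal cone at $t^*$. The statement about faces follows from the usual correspondence with faces of the normal cone.

For (ii), add $\omega\gamma_k$ to the coordinate $g_k$ of $t^*$, for $k=1,\dots,d$. If $\omega>0$ is small enough, the resulting vector $t$ is positive and no vertex of $\Pi$ outside $F$ is optimal. On $F$, the objective equals $\omega\delta_0\,\gamma\cdot x$ plus a constant. ∎

Minimizing $\pi\cdot t$ over $\Pi$ is the problem of finding the most violated facet at $t$, with right-hand sides normalized to $1$. It is the problem solved in the shooting experiments of [8].

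### C. Conclusion

For cyclic groups, the facets of $P(\mathbb Z_D,g_0)$ through a point can meet in the pattern dual to any rational polytope of size at most $D/C$. Likewise, choosing the most violated facet includes every linear program over such a polytope. Any description of all the facets and their incidences must account for these examples. Theorem 2 shows that the bound $D/C$ cannot be raised by more than a constant factor.

We have not tried to make $C$ small, and its best value remains open. Theorem 1 also requires an element of large order, so it says nothing about the groups $\mathbb Z_2^n$ and $\mathbb Z_3^n$ of [6, Section 3F].
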